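# Privacy-Preserving Frequency Mining with Reusable Keys and Forward Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Customer data is usually mined many times. Yang, Zhong and Wright showed how a miner can learn one frequency from a single message per customer. Their customers generate their own keys and read only a short digest of the other keys, but every further frequency needs a new key distribution. The later protocols that we know of for unlimited use need a random oracle, a different assumption, or work per customer that grows linearly with the population.

We give a protocol in which one key distribution supports any polynomial number of successive surveys of a fixed population. In each survey, a customer sends *one group element* and performs *one full exponentiation*. She receives no further key material. Assuming properly registered keys, we prove privacy against the miner and any number of customers under the decisional Diffie–Hellman assumption, with no dealer and no random oracle. If customers erase used secrets, privacy also holds under adaptive corruption, and breaking into a customer reveals nothing more about her earlier answers. A variant with longer messages allows surveys to be answered in any order, under static corruption.

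## 1 Introduction

Many data mining algorithms access their data only by counting. A miner who trains a classifier needs many counts, and needs them again whenever the data changes. When every record belongs to a different customer, these counts should be obtained without exposing the records and without asking much of any customer.

Yang, Zhong and Wright [YZW05] gave a protocol for this fully distributed setting. Each of $n$ customers publishes two group elements and reads the two products of everyone's elements. She then sends one message, and the miner recovers the sum of the customers' bits. Their main theorem says that the miner and up to $n-2$ customers learn nothing else. It assumes proper key distribution and the semantic security of ElGamal encryption, which is equivalent to the decisional Diffie–Hellman (DDH) assumption [TY98].

The theorem covers a single sum. As its authors point out, the keys cannot be used twice, so $T$ frequencies require $T$ sets of keys. It also fixes the corrupted customers in advance, whereas in a long-running system a customer's device may be compromised after she has answered many questions. In this paper, we remove both restrictions under the same computational assumption, while keeping each customer's cost independent of $n$.

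### 1.1 Related Work

Masks that cancel in a sum go back to Chaum [Cha88], and one-time masks derived from public keys also appear in voting [HRZ10]. If every pair of customers shares a pseudorandom function key, masks can be produced indefinitely [KDK11, ABG19]. Evolving these keys as in [BY03] also protects past answers. However, each customer then stores $n-1$ keys and uses all of them in every survey. Clear, Patsakis and Laird [CPL14] study protocols that reuse public keys, and reduce their cost by tolerating smaller coalitions.

The closest line of work is *private stream aggregation*, introduced by Shi et al. [SCRCS11]; see also [BJL16]. A dealer hands out exponents $\kappa_i$ with a known sum, and the mask for survey $t$ is $\mathcal H(t)^{\kappa_i}$, where $\mathcal H$ is a random oracle. The oracle can be replaced by a list of random elements fixed at setup, but the length of the list then bounds the number of surveys [Val17].

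Ernst and Koch [EK21] obtain unlimited use in the standard model from key-homomorphic pseudorandom functions. Such functions are known from lattices and multilinear maps [BLMR13], but from DDH we know them only with a random oracle [NPR99]. Dowerah and Mitrokotsa [DM23] give a lattice-based scheme without a dealer.

| Protocol | Assumption | Dealer | Random oracle | Surveys per setup | Customer's operations per survey |
|---|---|---|---|---|---|
| [YZW05] | DDH | no | no | one | $O(1)$ |
| Pairwise keys | DDH | no | no | unbounded | $\Theta(n)$ |
| [SCRCS11, BJL16] | DDH | yes | yes | unbounded | $O(1)$ |
| [Val17] | DDH | yes | no | bounded | $O(1)$ |
| [EK21] | lattices | yes | no | unbounded | $O(1)$ |
| This paper | DDH | no | no | unbounded | $O(1)$ |

An operation here is an exponentiation or an evaluation of a pseudorandom function. The dealers in the table can be replaced by a pairwise setup costing $\Theta(n)$ per customer. In the three rows with a dealer, a customer's key never changes, so stealing it exposes all her earlier answers.

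### 1.2 Our Contribution

Our main result, Theorems 2.1 and 2.2, is a protocol for successive surveys with the following properties. It assumes DDH and proper key registration.

- One key distribution suffices for any polynomial number of surveys, and that number need not be known in advance.
- A message is one group element. A customer's key, storage and work, including her work during setup, do not grow with $n$.
- The view of the miner and any coalition can be simulated from the honest customers' sums. With erasures, this holds even when customers are corrupted adaptively, in the middle of a survey.

To our knowledge, this is the first protocol from DDH alone, without a random oracle, that combines unlimited use, arbitrary coalitions and customer cost independent of $n$, even if a dealer is allowed. The price is that keys and storage consist of $O(\lambda)$ group elements for security parameter $\lambda$, where a single-use key in [YZW05] has two.

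The idea is to let the protocol distribute its own next keys. Along with each answer, a customer submits one bit of a fresh random string. After $m$ surveys the miner knows the coordinatewise sum of these strings. We show that this is enough to remove the product of the next $m$ masks, and too little to predict the individual masks.

Several ingredients come from earlier work. Our first masks are those of [YZW05], and the later ones have the form used in [NPR99, SCRCS11]. Summing short keys in order to unmask a sum of long inputs is used in committee-based aggregation such as [BGLRS24]. Encrypting binary keys in the exponent comes from [BHHO08], and the entropy left in an integer sum of binary keys is used for key updates in [DKW21]. Erasing a seed after expanding it, to withstand adaptive corruption, is due to Beaver and Haber [BH92].

Section 2 contains the protocol and its analysis. Section 3 applies it to naive Bayes learning, Section 4 treats surveys answered out of order, and Section 5 concludes.

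## 2 Privacy-Preserving Frequency Mining with Reusable Keys

We describe the problem in Section 2.1 and define privacy in Section 2.2. The protocol, its privacy proof and its cost follow in Sections 2.3–2.5.

### 2.1 Problem Formulation

There are $n\ge2$ customers $U_1,\dots,U_n$. In survey $t=1,2,\dots$, customer $U_i$ holds $d_{i,t}\in\{0,\dots,\Delta\}$, and the miner wants $\sum_i d_{i,t}$. Frequencies are the case $\Delta=1$. Both $n$ and $\Delta\ge1$ are polynomially bounded in $\lambda$.

Each customer generates her keys independently and registers a public key. A *digest* is computed deterministically from the public keys and given once to every customer. After that, each customer sends one message per survey to the miner and receives no protocol messages. The miner holds no secret key.

### 2.2 Definition of Privacy

An adversary $\mathcal A$ represents the miner and the corrupted customers. It also chooses the honest customers' data. Throughout, adversaries and distinguishers are nonuniform polynomial-time algorithms.

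In the *real experiment*, $\mathcal A$ receives the public parameters and names a set $I$ of initially corrupted customers. It receives the other customers' public keys. It then registers keys for $I$ by supplying the random choices used in key generation, which it may select in any way. The digest is computed correctly from all the keys. This is what we mean by *proper registration*. As in [YZW05], some such condition is needed, because an unchecked public key could cancel the others in the digest.

The experiment continues in rounds $0,1,2,\dots$, and $\mathcal A$ has two commands.

- **Activate** an uncorrupted customer who has not yet been activated in this round. In round $0$, she processes the digest. In round $t\ge1$, $\mathcal A$ supplies $d_{i,t}$ and receives her message.
- **Corrupt** a customer and receive her current protocol state. This is allowed at any time after the honest keys are generated.

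Key generation and each activation, including their erasures, are atomic. A round ends as soon as every customer has been activated in it or is corrupted. Let $s_t$ be the sum of the values supplied in the activations of round $t$.

In the *ideal experiment*, a simulator produces everything that $\mathcal A$ receives. It sees the registration choices and the commands, but not the values $d_{i,t}$. It is given $s_t$ together with the command that ends round $t$.

**DEFINITION 1.** *A protocol is adaptively and forward private if there is a probabilistic polynomial-time simulator such that no adversary distinguishes the real and ideal experiments with non-negligible advantage.*

The simulator is not given a customer's past answers when she is corrupted. These answers therefore stay protected even if every customer is eventually corrupted.

No correct protocol can hide $s_t$. The adversary can run the corrupted customers from their states on input $0$, and then run the miner. Thus Definition 1 allows only unavoidable leakage. Since honest customers receive nothing after setup, it also covers a miner and corrupted customers who deviate from the protocol after registration.

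### 2.3 Protocol

Let $G$ be a group of prime order $q\ge(n+1)(n\Delta+1)$ with generator $g$. Put $\ell=\lceil\log_2q\rceil$ and $\mu=3(\ell+2\lambda)$. The public parameters include a vector $w\in\mathbb Z_q^m$, chosen in either of two ways:

- **(a)** $m=\mu$, and $w$ is uniformly random;
- **(b)** $m=\ell\mu$, and $w$ lists each of $1,2,\dots,2^{\ell-1}$ exactly $\mu$ times.

Choice (a) gives $m=O(\lambda)$ when $\ell=O(\lambda)$. Choice (b) has longer keys but needs no public randomness beyond the group. All our theorems hold for both.

Surveys are grouped into *epochs* of length $m$. Survey $t=(e-1)m+a$, with $1\le a\le m$, is step $a$ of epoch $e$. In this step $U_i$ uses a mask $P^{(e)}_{i,a}\in G$. Figure 1 gives the protocol. Inner products are taken modulo $q$.

---

**Key generation.** $U_i$ picks $y_i$ and $x_{i,a},\alpha_{i,a}$ for $1\le a\le m$, uniformly in $\mathbb Z_q$. Her public key consists of
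$$Y_i=g^{y_i},\qquad X_{i,a}=g^{x_{i,a}},\qquad h_{i,a}=g^{\alpha_{i,a}}.$$
She erases the $\alpha_{i,a}$.

**Digest.** $\;Y=\prod_iY_i,\quad X_a=\prod_iX_{i,a},\quad h_a=\prod_ih_{i,a}$.

**Round 0.** $U_i$ computes $P^{(1)}_{i,a}=X_a^{y_i}/Y^{x_{i,a}}$ for all $a$. She erases $y_i$ and the $x_{i,a}$. The miner sets $K_1=0$.

**Customer $U_i$, in step $a$ of epoch $e$.**

1. If $a=1$, pick a fresh uniform string $k_i\in\{0,1\}^m$.
2. Send $c_{i,a}=g^{\,k_{i,a}+(n+1)d_{i,t}}\cdot P^{(e)}_{i,a}$.
3. Compute and store $P^{(e+1)}_{i,a}=h_a^{\langle w,k_i\rangle}$.
4. Erase $P^{(e)}_{i,a}$, the input and all temporary values. If $a=m$, erase $k_i$.

**Miner, in step $a$ of epoch $e$.**

1. Find the integer $0\le N<(n+1)(n\Delta+1)$ with $g^N=h_a^{-K_e}\prod_ic_{i,a}$.
2. Output $\lfloor N/(n+1)\rfloor$ and record $\sigma_a=N\bmod(n+1)$.
3. If $a=m$, set $K_{e+1}=\langle w,\sigma\rangle$.

*Figure 1: Frequency Mining with Reusable Keys.*

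---

**THEOREM 2.1.** *If all parties follow the protocol in Figure 1, the miner outputs exactly $\sum_i d_{i,t}$ in every survey $t$.*

**Proof:** We show by induction on $e$ that
$$\prod_{i=1}^nP^{(e)}_{i,a}=h_a^{K_e}\qquad(1\le a\le m).\tag{1}$$
For $e=1$, the left side has exponent
$$\Big(\sum_jx_{j,a}\Big)\Big(\sum_iy_i\Big)-\Big(\sum_jy_j\Big)\Big(\sum_ix_{i,a}\Big)=0.$$
If (1) holds for $e$, then in step $a$ of that epoch
$$h_a^{-K_e}\prod_ic_{i,a}=g^{\sum_ik_{i,a}+(n+1)\sum_id_{i,t}}.$$
The exponent is nonnegative and less than $(n+1)(n\Delta+1)\le q$, so it equals $N$. Since $\sum_ik_{i,a}\le n$, the miner's output is correct and $\sigma_a=\sum_ik_{i,a}$. Hence $K_{e+1}=\sum_i\langle w,k_i\rangle$, which gives (1) for $e+1$. ∎

### 2.4 Privacy Analysis

The DDH assumption says that $(g^x,g^y,g^{xy})$ is computationally indistinguishable from $(g^x,g^y,g^z)$ for uniform $x,y,z\in\mathbb Z_q$. A hybrid argument over $a$ gives the form we use. In a tuple
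$$\big(g^y,\ (g^{x_a})_{a\le m},\ (T_a)_{a\le m}\big),\tag{2}$$
the case where $T_a=g^{x_ay}$ for all $a$ is indistinguishable from the case where $T_a=g^{x_ay}Z_a$ for a uniform $Z\in G^m$.

**THEOREM 2.2.** *Assume DDH in $G$ and proper registration. With the erasures it specifies, the protocol in Figure 1 is adaptively and forward private, for any number of corrupted customers and any polynomial number of surveys. Against adversaries that corrupt only the initial set $I$, no erasures are needed.*

Consider a family $P=(P_i)_{i\in H}$ of vectors in $G^m$, indexed by a set $H$ of customers. To *refresh* $P$ is to replace it by a uniformly random family with the same coordinatewise product. To *shift* a pair $i,j\in H$ by $Z\in G^m$ is to replace $(P_i,P_j)$ by $(P_i/Z,\,P_jZ)$.

We will show that the honest masks can be refreshed at the start of each epoch without the adversary noticing, and that an epoch with refreshed masks can be simulated exactly. The first lemma lets us work with a fixed pair of customers even though the honest set is chosen adaptively.

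**LEMMA 2.1.** *Let an experiment produce a view $V$, a set $H$ determined by $V$, and a family $P=(P_i)_{i\in H}$. For $i<j$, let $D_{ij}$ be $(V,P)$ if $i,j\in H$, and $\bot$ otherwise. Define $D'_{ij}$ in the same way, with the pair $i,j$ shifted by an independent uniform vector. If $D_{ij}$ and $D'_{ij}$ are indistinguishable for every choice of pair, then $(V,P)$ is indistinguishable from $V$ together with a refreshed $P$.*

**Proof:** Go through the $\binom n2$ pairs in a fixed order, and shift each pair contained in $H$ by an independent uniform vector. The pair shifts generate the abelian group of all families with product $1$. The total shift is therefore uniform in that group, and the final family is a refreshed $P$.

The hybrids just before and after pair $i,j$ coincide on the event $\{i,j\}\not\subseteq H$. On the complementary event, they are obtained from $D_{ij}$ and $D'_{ij}$ by applying the earlier shifts. So a distinguisher with advantage $\epsilon$ between the two ends gives one with advantage at least $\epsilon/\binom n2$ for some pair. ∎

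Let $H_e$ be the set of customers who are uncorrupted at the moment epoch $e$ begins, that is, when round $(e-1)m$ ends. At this moment, the only secret held by a customer $i\in H_e$ is her mask vector $P_i^{(e)}$.

**LEMMA 2.2.** *Under DDH, given the adversary's view up to the end of round $0$, the family $(P^{(1)}_i)_{i\in H_1}$ is indistinguishable from its refreshed version.*

**Proof:** We verify the hypothesis of Lemma 2.1 for a pair $i,j$. Given a tuple (2), set $Y_j=g^y$ and $X_{i,a}=g^{x_a}$ for all $a$. Choose all other honest exponents as in the protocol. The adversary supplies the exponents for $I$. If $i$ or $j$ belongs to $I$, or is corrupted by the end of round $0$, output $\bot$.

The masks of any customer $u$ satisfy
$$P^{(1)}_{u,a}=\prod_{v=1}^n\frac{g^{x_{v,a}y_u}}{g^{x_{u,a}y_v}}.$$
In every term other than $g^{x_{i,a}y_j}$ we know at least one of the two exponents, so we can compute that term from the public keys. The exceptional term occurs once in the numerator for $u=j$, once in the denominator for $u=i$, and nowhere else. In particular, we can answer every corruption of another customer.

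Use $T_a$ for the exceptional term. The two cases of (2) then give exactly $D_{ij}$ and $D'_{ij}$. ∎

Next we show that the integer sum of two strings hides the exponent derived from either one. For choice (a), this is an instance of the leftover hash lemma. We give a direct proof that covers both choices.

**LEMMA 2.3.** *Let $k,k'\in\{0,1\}^m$ and $z\in\mathbb Z_q$ be uniform and independent of each other and of $w$. Let $u=k+k'$ over the integers. Then $(w,u,\langle w,k\rangle)$ and $(w,u,z)$ have statistical distance at most $2^{-\lambda}$.*

**Proof:** Let $F=\{a:u_a=1\}$. Each coordinate lies in $F$ independently with probability $1/2$. Given $u$, the bits of $k$ in $F$ are independent and uniform, and the other bits are fixed. For fixed $w$ and $u$, it follows that
$$\Big|\mathbb E\,\exp\!\big(2\pi\sqrt{-1}\;r\langle w,k\rangle/q\big)\Big|^2=\prod_{a\in F}\cos^2(\pi rw_a/q).$$
By Cauchy–Schwarz and Parseval's identity, the conditional distance of $\langle w,k\rangle$ from uniform is at most half the square root of the sum of these products over $r\ne0$. Averaging over $u$ and $w$ with Jensen's inequality bounds the distance in the lemma by $\frac12\sqrt\beta$, where
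$$\beta=\mathbb E_w\sum_{r=1}^{q-1}\prod_{a=1}^m\frac{1+\cos^2(\pi rw_a/q)}2.$$

In case (a), for each $r$ the factors are independent and have mean $3/4$. Thus $\beta\le q(3/4)^\mu$.

In case (b), fix $r\neq 0$. The distance from $r/q$ to the nearest integer is at least $2^{-\ell}$, and doubling a number doubles this distance while it is below $1/4$. So for some $0\le b<\ell$, the number $r2^b/q$ has distance at least $1/4$ from the integers. The $\mu$ factors corresponding to $2^b$ are then at most $3/4$, and all others are at most $1$. Again $\beta\le q(3/4)^\mu$.

Since $(3/4)^3<1/2$, in both cases $\beta\le2^{-2\lambda}$. ∎

The next lemma is the step that makes reuse possible. It concerns the following *key-renewal experiment*.

1. An efficient algorithm $\mathcal B$ takes the adversary's part in registration. It is also given all the exponents $x_{i,a}$ and $y_i$, but not the honest customers' $\alpha_{i,a}$.
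2. $\mathcal B$ names a set $H$ disjoint from $I$. It receives the integer vector $\sigma=\sum_{i\in H}k_i$, where the $k_i\in\{0,1\}^m$ are fresh uniform strings.
3. $\mathcal B$ adaptively *opens* customers in $H$, learning their strings. It stops with a set $H'\subseteq H$ unopened.

**LEMMA 2.4.** *Under DDH, given the view of $\mathcal B$, the family defined by $P_{i,a}=h_a^{\langle w,k_i\rangle}$ for $i\in H'$ is indistinguishable from its refreshed version.*

**Proof:** We again use Lemma 2.1, now with the set $H'$. Fix $i,j$. We may draw strings for all customers at the outset. Put $u=k_i+k_j$ and $\kappa=\langle w,k_i\rangle$.

The distribution $D_{ij}$ can be generated from $(w,u,\kappa)$ and independent randomness. To do so, run the experiment, using $u$ and the other strings to compute $\sigma$. Output $\bot$ if $i$ or $j$ is outside $H$ or is opened. Otherwise, use the exponent $\kappa$ for $P_i$ and the exponent $\langle w,u\rangle-\kappa$ for $P_j$.

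By Lemma 2.3, replacing $\kappa$ by $\kappa-z$ for an independent uniform $z$ changes this distribution by at most $2^{-\lambda}$. The replacement shifts the pair $i,j$ by $(h_a^z)_{a\le m}$. Call the resulting distribution $D''_{ij}$.

Now take a tuple (2), written as $(g^z,(g^{\alpha_a})_a,(T_a)_a)$. Run the experiment with $h_{i,a}=g^{\alpha_a}$, choosing all strings and all other honest exponents ourselves. The $\alpha_a$ are never needed. Output $\bot$ unless $i,j\in H'$. In the remaining case, shift the pair by the vector with coordinates
$$T_a\cdot(g^z)^{\sum_{v\ne i}\alpha_{v,a}}.$$
This is computable because $\mathcal B$ supplied the exponents for $I$. In the first case of (2), the vector is $(h_a^z)_a$ and we obtain $D''_{ij}$. In the second case, it is uniform and independent of the view and the unshifted masks, and we obtain $D'_{ij}$. Hence $D_{ij}$ and $D'_{ij}$ are indistinguishable. ∎

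**LEMMA 2.5.** *Suppose that the masks of $H=H_e$ are refreshed when epoch $e$ begins, and let $\Lambda_a=\prod_{i\in H}P^{(e)}_{i,a}$. Regard this epoch's strings $(k_i)_{i\in H}$ as drawn at that moment. There is an efficient procedure that answers all commands of the epoch using only*

- *the public information, the products $\Lambda_a$, and $\sigma=\sum_{i\in H}k_i$;*
- *the string $k_i$, when $U_i$ is corrupted;*
- *the sum $s_t$, when round $t$ ends.*

*The joint distribution of the adversary's view and all the strings is exactly the same as when the customers answer.*

**Proof:** Fix a step $a$, belonging to round $t$. The mask $P_{i,a}=P^{(e)}_{i,a}$ of each $i\in H$ affects the view exactly once. Either $U_i$ is activated in round $t$, sends $c_{i,a}$ and erases the mask, or she is corrupted before such an activation and the mask is revealed. In the second case, define $c_{i,a}=g^{k_{i,a}}P_{i,a}$. In either case, say that $c_{i,a}$ is *exposed* at that moment. Then
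$$\prod_{i\in H}c_{i,a}=\Lambda_a\,g^{\sigma_a+(n+1)s_t}.\tag{3}$$

Condition on all the strings, the products $\Lambda_a$, and the adversary's view so far, including its coins. These determine the masks of the exposed elements. By induction on the exposures, the remaining masks are uniform subject to the products $\Lambda_a$. Therefore each newly exposed element is uniform and independent of the past, unless it is the last one for its step $a$. The last one is determined by (3).

The procedure samples the elements in just this way. It knows $s_t$ when (3) is needed. Indeed, if the last exposure for step $a$ occurs in round $t$, it is caused by the command that ends this round. If it occurs earlier, then all of $H$ is corrupted and $s_t=0$.

An activation is answered with $c_{i,a}$. On a corruption, the procedure obtains $k_i$, exposes the customer's remaining elements, and reports her unused masks as $c_{i,a}g^{-k_{i,a}}$. The rest of her secret state consists of $k_i$, if she currently holds it, and the masks she has computed for the next epoch. These are computable from $k_i$. ∎

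**Proof of Theorem 2.2:** By adding commands whose answers it ignores, we may assume that $\mathcal A$ runs exactly $E$ complete epochs, for a polynomial $E$. Once everyone is corrupted, the remaining rounds are empty. For $0\le e\le E$, let Game $e$ be the real experiment, except that the masks of $H_f$ are refreshed at the start of each epoch $f\le e$. Game $0$ is the real experiment.

*Games $0$ and $1$ are indistinguishable.* After round $0$, both games apply the same efficient process to the adversary's view and the masks of $H_1$. The claim follows from Lemma 2.2.

*Games $e$ and $e+1$ are indistinguishable for $1\le e<E$.* We construct an algorithm $\mathcal B$ for the key-renewal experiment. It runs $\mathcal A$ in Game $e$ up to the start of epoch $e$. This requires no honest exponent $\alpha_{i,a}$, since these are erased during key generation and never used again.

Then $\mathcal B$ names $H=H_e$, receives $\sigma$, and runs epoch $e$ by the procedure of Lemma 2.5. It opens a customer exactly when $\mathcal A$ corrupts her, and it computes each $s_t$ from the commands of $\mathcal A$. At the end of the epoch, the unopened set is $H_{e+1}$.

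By Lemma 2.5, the view of $\mathcal A$ and the masks $h_a^{\langle w,k_i\rangle}$ for $i\in H_{e+1}$ are jointly distributed as in Game $e$. Continuing the real protocol from these masks gives Game $e$. Continuing from their refreshed version gives Game $e+1$. The claim follows from Lemma 2.4.

*Game $E$ can be simulated exactly.* The simulator runs registration and round $0$ as in the protocol, which involves no customer data. It computes $\Lambda_a=\prod_{i\in H_1}P^{(1)}_{i,a}$. In each epoch $e$, it draws the strings $k_i$ itself and answers commands by Lemma 2.5. For the next epoch it sets
$$\Lambda_a=h_a^{\sum_{i\in H_{e+1}}\langle w,k_i\rangle}.$$
This simulator uses only the information allowed by Definition 1, and it does not depend on $E$.

There are polynomially many games, so the real and ideal experiments are indistinguishable. Finally, if $\mathcal A$ corrupts only $I$, it never sees an honest state, and erasures have no effect on its view. ∎

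### 2.5 Overhead Analysis

A public key and the digest each contain $2m+1$ group elements. A customer performs $4m+1$ exponentiations during setup. Afterwards she stores the public parameters, the $m$ bases $h_a$, $m$ masks, an $m$-bit string and her position in the epoch. Each survey costs her one full exponentiation and, with $g^{n+1}$ precomputed, $O(\log(\Delta+1))$ group multiplications. The inner product is the same throughout an epoch.

Per survey, the miner performs one exponentiation and $O(n\sqrt\Delta)$ group operations, using the baby-step giant-step method to find $N$.

For example, with a 256-bit elliptic curve group, $\lambda=128$ and choice (a), we have $m=1536$. A public key takes about 100 kilobytes and a message about 32 bytes. These sizes are calculated; we have not implemented the protocol.

As in [YZW05], correctness requires a valid message from every customer. Here a missing or invalid message also affects later epochs. A customer can, however, leave without a new setup. She gives her current state to the miner, who continues in her place with input $0$. This is a corruption in the sense of Definition 1, so her earlier answers stay private.

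## 3 Protecting Customer Privacy in Repeated Naive Bayes Learning

A naive Bayes classifier is determined by counts. For each attribute, each value of that attribute and each class, one needs the number of records having that value and class. Let $J$ be the number of such triples. The learning protocol of [YZW05] uses new keys for every private count, and would need them again for every retraining.

With our protocol, a *collection* of training data consists of $J$ consecutive surveys, one for each triple. A customer's input is $1$ if her record matches the triple, and $0$ otherwise. She sends her $J$ group elements in a single flow.

**THEOREM 3.1.** *After one setup, any polynomial number of collections can be run. If all parties follow the protocol, each collection yields exactly the classifier obtained from the plain records. Suppose that the assumptions of Theorem 2.2 hold, that the records for each collection are fixed before it starts, and that no corruption occurs during a collection. Then the adversary's view can be simulated from the $J$ counts of each collection, taken over the customers who are uncorrupted at that time.*

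**Proof:** The counts are exact by Theorem 2.1. For privacy, turn the given adversary into one for Definition 1. At the start of a collection, the new adversary runs the $J$ rounds in order. It then groups the messages by sender and hands them to the given adversary. This reproduces the real view, and the sums $s_t$ are the stated counts. Theorem 2.2 applies. ∎

Definition 1 lets inputs depend on earlier results. So if the miner announces its next questions between collections, the same keys support level-by-level algorithms for decision trees and association rules. Each frequency requested costs one group element per customer, and is revealed to the miner.

## 4 Extension to Surveys Answered in Any Order

So far, one survey ends before the next begins. In Section 4.1 we remove this requirement for static corruption. In Section 4.2 we show that, with bounded storage, it cannot be dropped altogether for adaptive corruption.

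### 4.1 A Protocol for Arbitrary Labels

Let surveys be named by labels $\tau\in\{0,1\}^L$, where $L\ge1$ is polynomial in $\lambda$. A customer may answer any labels in any order, each at most once. We replace the chain of epochs by a binary tree, in the manner of [GGM86]. Its nodes are the binary strings of length at most $L$.

Registration and round $0$ are as in Figure 1. Each customer also picks a key for a pseudorandom function, which exists under DDH [NR04]. She uses it to derive a string $k_{i,v}\in\{0,1\}^m$ for each non-root node $v$. Her masks at the root are $P^{(1)}_{i,a}$, and her masks at any other node are $P_{i,v,a}=h_a^{\langle w,k_{i,v}\rangle}$. For an internal node $v$, her *link* is the vector
$$C_{i,v,a}=g^{\,k_{i,v0,a}+(n+1)k_{i,v1,a}}\cdot P_{i,v,a}\qquad(1\le a\le m).$$
To answer $\tau$ with value $d$, she sends the links of the $L$ proper prefixes of $\tau$, together with $g^dP_{i,\tau,1}$. The message has $Lm+1$ group elements, and her secret state never changes.

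**THEOREM 4.1.** *From the $n$ correctly formed messages for a label, the miner can compute the exact sum. Assume DDH and proper registration, and suppose that only the initial set $I$ is corrupted. Then the adversary's view, for adaptively chosen labels, inputs and order, can be simulated from the honest sums. The simulator receives the sum for a label only when the last honest customer answers it.*

**Proof:** For correctness, the miner maintains $K_v$ with $\prod_iP_{i,v,a}=h_a^{K_v}$, starting from $0$ at the root. As in Theorem 2.1, the links at $v$ reveal $\sum_ik_{i,v0}$ and $\sum_ik_{i,v1}$, since $(n+1)^2\le q$. Inner products with $w$ give $K_{v0}$ and $K_{v1}$. At the leaf, $K_\tau$ unmasks the sum.

For privacy, let $H$ be the complement of $I$, and let $Q$ bound the number of messages requested. First replace the honest pseudorandom functions by random functions, sampled as needed. For $0\le r\le L+1$, let Game $r$ refresh the honest masks independently at every node of depth less than $r$. Games $0$ and $1$ are indistinguishable by Lemma 2.2.

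Let $1\le r\le L$. In Game $r$, the honest links at a node of depth $r-1$ are uniform subject to their product. This product depends on the children's strings only through their sums over $H$. Consequently, the strings $(k_{i,v})_{i\in H}$ at a node $v$ of depth $r$ affect the game only through their sum and the masks at $v$.

At most $2Q$ nodes of depth $r$ are needed. Number them in the order in which they are first needed, and refresh their masks one node at a time. Two consecutive hybrids are indistinguishable by Lemma 2.4, applied with no openings. The reduction uses the given sum and masks for the node with the relevant number, samples the links of depth $r-1$ from their products, and generates everything else itself. Hence Games $r$ and $r+1$ are indistinguishable.

In Game $L+1$, the links and the products of the leaf masks can be generated without any data. For each label, the elements $g^dP_{i,\tau,1}$ are independent and uniform until the last honest customer answers. Her element is determined by the others, the product of the masks and the honest sum. This describes the simulator. ∎

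### 4.2 A Limit for Adaptive Corruption

Suppose we relax Definition 1 so that, after round $0$, customers proceed through the surveys at their own pace. The simulator receives $s_t$ once every customer has answered survey $t$ or been corrupted. The following is an adaptation of Nielsen's argument for non-committing encryption [Nie02].

**THEOREM 4.2.** *Consider a perfectly correct protocol in the model of Section 2.1 in which a customer's state after setup is an $S$-bit string, with $S$ polynomial in $\lambda$. If one customer may answer $S+1$ surveys before another has answered any, then the relaxed definition cannot be satisfied.*

**Proof:** The adversary takes $I=\{3,\dots,n\}$ and runs these customers' setup honestly. It has $U_1$ answer $S+1$ surveys with uniformly random bits, and then corrupts $U_2$. It runs $U_2,\dots,U_n$ on input $0$ in these surveys and runs the miner, all with fixed coins. It accepts if the outputs equal its random bits.

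In the real experiment it always accepts. In the ideal experiment, everything it receives before the corruption is independent of the bits. Once this is fixed, the $2^S$ possible states of $U_2$ lead to at most $2^S$ output sequences. So it accepts with probability at most $1/2$. ∎

## 5 Conclusion

We have shown that the single-use guarantee of Yang, Zhong and Wright extends, under the same DDH assumption and with properly registered keys, to any polynomial number of successive surveys after one setup. Each answer is a single group element. With erasures, the protocol withstands adaptive corruption and reveals only the sums that every protocol in this model must reveal.

Three questions remain open. The first is whether public keys can be reduced to a constant number of group elements without a random oracle. The second is whether one registered key can serve many overlapping populations under DDH, at a cost independent of their sizes. The third is whether a short digest can be made safe against public keys registered without any check.
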